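\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PP}{\mathbf{P}}

\begin{document}

\title{Bootstrap Consistency for Quadratic Forms with Increasing Dimension: A Proof by Laplace Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short and self-contained proof of Pouzo's theorem that the weighted bootstrap is consistent for $\|n^{-1/2}\sum_{j=1}^{n}Z_{j,n}\|^{2}$ when the dimension $d$ grows with $n$. The Laplace transform of a squared norm is a Gaussian average of characteristic functions. This reduces the problem to dimension one, where a Taylor expansion settles it. The proof needs no smoothing, no Lindeberg or Slepian interpolation, no anti-concentration inequality and no estimate for the sample covariance matrix. It uses only third moments, and for sub-Gaussian coordinates it allows $d=o(n^{1/3})$ in place of $d=o(n^{1/4})$.
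\end{abstract}

\section{Introduction}

The weighted, or wild, bootstrap is a variant of the method of \citet{Efron} in which each observation is multiplied by a random weight; see \citet{Mammen}. For i.i.d.\ centered vectors $Z_{1,n},\dots,Z_{n,n}$ in $\mathbb{R}^{d}$, it estimates the law of
\begin{align}\label{eqn:S}
\|S_{n}\|^{2},\qquad S_{n}\equiv\frac{1}{\sqrt{n}}\sum_{j=1}^{n}Z_{j,n},
\end{align}
by the conditional law, given the data, of
\begin{align}\label{eqn:Sstar}
\|S^{\ast}_{n}\|^{2},\qquad S^{\ast}_{n}\equiv\frac{1}{\sqrt{n}}\sum_{j=1}^{n}\omega_{j,n}Z_{j,n}.
\end{align}
\citet[Theorem 3.1]{Pouzo} proved that this estimate is consistent in Kolmogorov distance when $d=d(n)$ grows slowly enough, and applied the result to specification tests with many moment conditions. In this paper we give a simpler proof of that theorem, under weaker assumptions.

Our starting point is the identity
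\begin{align}\label{eqn:identity}
e^{-s\|x\|^{2}}=E_{g}\left[e^{i\sqrt{2s}\,g^{T}x}\right],\qquad g\sim N(0,I_{d}),\quad s>0.
\end{align}
Once $g$ is fixed, $g^{T}S_{n}$ and $g^{T}S_{n}^{\ast}$ are a sum of \emph{real} random variables and its bootstrap version. Their characteristic functions are products, which we expand as in the textbook proof of the central limit theorem. The expansion gives a small \emph{relative} error for all $g$ outside a set of very small probability. Averaging over $g$, we find that the Laplace transforms of the two standardized quadratic forms merge, and the theorem follows from the continuity theorem.

The earlier proofs known to us work with $d$-dimensional approximations. \citet{Pouzo} smooths the indicator of a ball and controls the smoothing error by an anti-concentration bound. He then performs two Lindeberg interpolations, building on \citet{XZW}, compares two Gaussian laws by Slepian interpolation, and bounds the entries of the sample covariance matrix by truncation and Hoeffding's inequality. \citet{SZ} also combine Gaussian approximation, Gaussian comparison and anti-concentration, with Pinsker's inequality for the comparison. This scheme can be shortened by quoting the multivariate Berry--Esseen theorem of \citet{Bentkus}, but the main work is then inside the quoted theorem. Later papers obtain explicit rates and larger dimensions with more elaborate tools. \citet{Zhilova} uses higher-order Berry--Esseen bounds. \citet{FK} use Stein's method and the anti-concentration inequality of \citet{GNSU}, and reach $d=o(n)$ for isotropic sub-Gaussian data. \citet{NSSU} give sharp bounds for the Gaussian approximation step. We do not improve on these quantitative results.

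The closest work in technique concerns tail bounds. Identity \eqref{eqn:identity} is classical (it is the Hubbard--Stratonovich transformation), and \citet{HKZ} apply its version with a positive exponent to sub-Gaussian quadratic forms. \citet{Spokoiny} uses Gaussian averaging, split over a good and a bad region, to compare exponential moments of a squared norm with their Gaussian values in relative terms. For the lower tail he works with the characteristic function. Our averaging step has the same form. What we add is a relative estimate for the random bootstrap characteristic function (Lemma \ref{lem:scalar}), a bound for the bad region that needs only third moments (Lemma \ref{lem:moment}), and the observation that these two suffice for consistency in Kolmogorov distance.

\medskip

\textbf{Organization of the Paper.} Section \ref{sec:preli} states the assumptions and checks that Pouzo's imply them. The theorem is stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:discussion} discusses the reach of the method. The proofs of the four lemmas are in the appendix.

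\medskip

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $i$ for the imaginary unit and $\Rightarrow$ for convergence in law. Probability and expectation given the data are $\PP^{\ast}$ and $E^{\ast}$. The vector $g\sim N(0,I_{d})$ is independent of everything else, and $\PP_{g}$ and $E_{g}$ integrate over $g$ alone.

\section{Preliminaries}\label{sec:preli}

For each $n$, the sample $Z^{n}=(Z_{1,n},\dots,Z_{n,n})$ consists of i.i.d.\ vectors in $\mathbb{R}^{d(n)}$ with mean zero and covariance matrix $\Sigma_{n}\neq0$. Their law may change with $n$, and $d(n)$ may be bounded or not. We abbreviate $Z_{j,n}$ to $Z_{j}$ and $\omega_{j,n}$ to $\omega_{j}$.

\begin{assumption}\label{ass:data}
As $n\to\infty$,
\begin{align*}
\delta_{n}\equiv\left(\frac{\tr\Sigma_{n}}{\tr\Sigma_{n}^{2}}\right)^{3/2}\frac{E\|Z_{1}\|^{3}}{\sqrt{n}}\to0.
\end{align*}
\end{assumption}

\subsection{Discussion of Assumption \ref{ass:data}}

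Assumption 2.1(i) of \citet{Pouzo} requires, among other things, that all eigenvalues of $\Sigma_{n}$ be at least some $c>0$ and that $d(n)(E\|Z_{1}\|^{3})^{2}/n\to0$. The first requirement gives $\tr\Sigma_{n}^{2}\geq c\tr\Sigma_{n}$, and the second then gives
\begin{align*}
\delta_{n}\leq c^{-3/2}n^{-1/2}E\|Z_{1}\|^{3}\to0.
\end{align*}
So his assumption implies ours. His upper bound on the eigenvalues, his conditions on moments of order four and higher, and the condition $d(n)^{4}/n\to0$ are not needed.

For example, suppose that the eigenvalues are at least $c$ and that the coordinates of $Z_{1}$ have uniformly bounded third absolute moments. Then $E\|Z_{1}\|^{3}=O(d(n)^{3/2})$ by Jensen's inequality, and $d(n)=o(n^{1/3})$ suffices.

\subsection{The Bootstrap Weights}

\begin{assumption}\label{ass:weights}
There is a constant $C_{w}\geq1$ such that, for every $n$ and conditionally on $Z^{n}$, the weights $\omega_{1},\dots,\omega_{n}$ are independent with $E^{\ast}[\omega_{j}]=0$, $E^{\ast}[\omega_{j}^{2}]=1$ and $E^{\ast}|\omega_{j}|^{3}\leq C_{w}$.
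\end{assumption}

Assumption 2.2 of \citet{Pouzo} is the same with a bounded moment of some order $q\geq4$, so it implies this one. As in that paper, the weights need not be identically distributed, and their conditional laws may depend on the whole sample.

\section{The Main Result}\label{sec:main}

By Section \ref{sec:preli}, the following statement contains Theorem 3.1 of \citet{Pouzo}.

\begin{theorem}\label{thm:boot}
Under Assumptions \ref{ass:data} and \ref{ass:weights},
\begin{align}\label{eqn:main}
\sup_{t\in\mathbb{R}}\left|\PP^{\ast}\left(\|S_{n}^{\ast}\|^{2}\geq t\right)-\PP\left(\|S_{n}\|^{2}\geq t\right)\right|\to0\quad\text{in probability.}
\end{align}
\end{theorem}

\subsection{Comments and discussion}

\textbf{Heuristics.} Scale the data so that $\tr\Sigma_{n}^{2}=1$. Then $\|S_{n}\|^{2}$ should have fluctuations of order one around its mean $\tau_{n}=\tr\Sigma_{n}$, which can be as large as $\sqrt{d(n)}$. Centering multiplies the Laplace transform by $e^{s\tau_{n}}$, so an additive error $o(1)$ in the characteristic functions would be of no use. A relative error, however, is unaffected by this factor. We obtain a small relative error whenever the third moment in the direction $g$ is small. The probability that it is not small must then beat $e^{s\tau_{n}}$, and Markov's inequality with exponent $\tau_{n}$ bounds it by $(C\delta_{n})^{\tau_{n}}$.

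\bigskip

\textbf{On the Sample Covariance.} The bootstrap variance enters only along one fixed direction at a time, and only through a product of i.i.d.\ real factors. The mean and variance of this product can be computed directly. Since we \emph{average} over directions, no uniformity in the direction is required. This is why the proof never has to compare two matrices or two Gaussian laws.

\section{Proof of Theorem \ref{thm:boot}}\label{sec:proof}

Multiplying the $n$-th sample by a positive constant changes neither $\delta_{n}$ nor the supremum in \eqref{eqn:main}. We may therefore assume that $\tr\Sigma_{n}^{2}=1$. Then
\begin{align*}
\tau_{n}\equiv\tr\Sigma_{n}\geq1\qquad\text{and}\qquad\delta_{n}=\tau_{n}^{3/2}n^{-1/2}E\|Z_{1}\|^{3}.
\end{align*}
Let $V_{n}\sim N(0,\Sigma_{n})$. For $u\in\mathbb{R}^{d(n)}$, put
\begin{align*}
\varphi(u)=E[e^{iu^{T}S_{n}}],\qquad\varphi^{\ast}(u)=E^{\ast}[e^{iu^{T}S_{n}^{\ast}}],\qquad\psi(u)=E[e^{iu^{T}V_{n}}]=e^{-u^{T}\Sigma_{n}u/2},
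\end{align*}
and $\Lambda(u)=n^{-1/2}E|u^{T}Z_{1}|^{3}$.

The first lemma is the one-dimensional estimate. The second shows that its hypothesis holds for most $u$.

\begin{lemma}\label{lem:scalar}
There is a constant $K$, depending only on $C_{w}$, such that whenever $\Lambda(u)\leq1$,
\begin{align*}
|\varphi(u)-\psi(u)|+E|\varphi^{\ast}(u)-\psi(u)|\leq K\sqrt{\Lambda(u)}\,\psi(u).
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:moment}
$E_{g}[\Lambda(g)^{\tau_{n}}]\leq(3^{3/2}\delta_{n})^{\tau_{n}}$.
\end{lemma}

The other two lemmas are standard, and we prove them only for completeness. The first collects facts about weighted chi-square sums; compare \citet[Lemma 1]{LM} and \citet{XZW}. The second is a one-sided form of the continuity theorem of \citet{Curtiss}; see also \citet{MRS}.

\begin{lemma}\label{lem:gauss}
Let $U_{n}=\|V_{n}\|^{2}-\tau_{n}$. (i) $E[e^{-sU_{n}}]\leq e^{s^{2}}$ for all $s>0$. (ii) Every subsequence has a further subsequence along which $U_{n}$ converges in law to a variable without atoms.
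\end{lemma}

\begin{lemma}\label{lem:cont}
Let $T_{n}$ and $U$ be real random variables, where $U$ has no atoms. If $E[e^{-sT_{n}}]\to E[e^{-sU}]<\infty$ for every rational $s>0$, then $\sup_{t}|\PP(T_{n}\geq t)-\PP(U\geq t)|\to0$.
\end{lemma}

\medskip

\textsc{Step 1: The Laplace transforms merge.} Fix $s>0$ and let $u=\sqrt{2s}\,g$. By \eqref{eqn:identity} and Fubini's theorem,
\begin{align*}
M_{n}(s)&\equiv E\left[e^{-s(\|S_{n}\|^{2}-\tau_{n})}\right]=e^{s\tau_{n}}E_{g}[\varphi(u)],\\
M_{n}^{\ast}(s)&\equiv E^{\ast}\left[e^{-s(\|S_{n}^{\ast}\|^{2}-\tau_{n})}\right]=e^{s\tau_{n}}E_{g}[\varphi^{\ast}(u)],\\
M_{n}^{0}(s)&\equiv E\left[e^{-sU_{n}}\right]=e^{s\tau_{n}}E_{g}[\psi(u)].
\end{align*}
Fix $\varepsilon\in(0,1]$. Where $\Lambda(u)\leq\varepsilon$ we apply Lemma \ref{lem:scalar}, and elsewhere we bound each characteristic function by one. This gives
\begin{align}\label{eqn:split}
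|M_{n}(s)-M_{n}^{0}(s)|+E|M_{n}^{\ast}(s)-M_{n}^{0}(s)|\leq K\sqrt{\varepsilon}\,M_{n}^{0}(s)+4e^{s\tau_{n}}\PP_{g}(\Lambda(u)>\varepsilon).
\end{align}
The first term on the right is at most $K\sqrt{\varepsilon}\,e^{s^{2}}$ by Lemma \ref{lem:gauss}(i). Since $\Lambda(u)=(2s)^{3/2}\Lambda(g)$, Markov's inequality and Lemma \ref{lem:moment} give
\begin{align}\label{eqn:bad}
e^{s\tau_{n}}\PP_{g}(\Lambda(u)>\varepsilon)\leq\left(\frac{e^{s}(6s)^{3/2}\delta_{n}}{\varepsilon}\right)^{\tau_{n}}\to0,
\end{align}
because $\delta_{n}\to0$ and $\tau_{n}\geq1$. As $\varepsilon$ is arbitrary, the left side of \eqref{eqn:split} tends to zero for every $s>0$.

\bigskip

\textsc{Step 2: Conclusion.} Realize the samples $Z^{n}$, $n\geq1$, on one probability space. It is enough to show that every subsequence has a further subsequence along which the supremum in \eqref{eqn:main} tends to zero almost surely.

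By Lemma \ref{lem:gauss}(ii), we may pass to a subsequence along which $U_{n}\Rightarrow U$, where $U$ has no atoms. By Lemma \ref{lem:gauss}(i), $e^{-sU_{n}}$ is bounded in $L^{2}$, so $M_{n}^{0}(s)\to E[e^{-sU}]<\infty$. By Step 1, $M_{n}(s)$ has the same limit, and so does $M_{n}^{\ast}(s)$ in $L^{1}$. After a diagonal extraction, almost surely $M_{n}^{\ast}(s)\to E[e^{-sU}]$ for all rational $s>0$. Lemma \ref{lem:cont} now yields
\begin{align*}
\sup_{t}\left|\PP(\|S_{n}\|^{2}-\tau_{n}\geq t)-\PP(U\geq t)\right|&\to0,\\
\sup_{t}\left|\PP^{\ast}(\|S_{n}^{\ast}\|^{2}-\tau_{n}\geq t)-\PP(U\geq t)\right|&\to0\quad\text{almost surely.}
\end{align*}
The triangle inequality completes the proof. \qed

\section{Discussion}\label{sec:discussion}

\textbf{Larger Dimensions.} Assumption \ref{ass:data} was used only to show that the left side of \eqref{eqn:bad} vanishes, so any other bound on that quantity gives another theorem. Suppose, for instance, that $E|u^{T}Z_{1}|^{3}\leq L(u^{T}\Sigma_{n}u)^{3/2}$ for all $u$ and $n$. In the setting of Step 1, $\Lambda(u)>\varepsilon$ then forces $g^{T}\Sigma_{n}g>an^{1/3}$, where $a=(\varepsilon/L)^{2/3}/(2s)$. The eigenvalues $\lambda_{l}$ of $\Sigma_{n}$ are at most one, so
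\begin{align*}
E_{g}\left[e^{g^{T}\Sigma_{n}g/4}\right]=\prod_{l}(1-\lambda_{l}/2)^{-1/2}\leq e^{\tau_{n}/2}.
\end{align*}
The left side of \eqref{eqn:bad} is therefore at most $\exp\{(s+1/2)\tau_{n}-an^{1/3}/4\}$. Since $\tau_{n}\leq\sqrt{d(n)}$, this moment condition and Assumption \ref{ass:weights} give \eqref{eqn:main} for $d(n)=o(n^{2/3})$, whatever the eigenvalues.

\bigskip

\textbf{Limits of the Method.} Step 2 is a compactness argument. Like Pouzo's theorem, it asserts consistency without a rate. For explicit error bounds, and for dimensions up to $o(n)$ under stronger moment conditions, see \citet{FK} and \citet{NSSU}.

\appendix

\section{Proofs of Lemmas in Section \ref{sec:proof}}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
We drop the argument $u$. Constants in $O(\cdot)$ depend only on $C_{w}$. Put
\begin{align*}
\xi_{j}=n^{-1/2}u^{T}Z_{j},\qquad v=E[\xi_{1}^{2}],\qquad b=E|\xi_{1}|^{3}=\Lambda/n.
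\end{align*}
Then $\psi=e^{-nv/2}$ and $v^{3/2}\leq b\leq1$. For real $x$ and $y\geq0$,
\begin{align}\label{eqn:taylor}
|e^{ix}-1-ix+x^{2}/2|\leq|x|^{3}/6,\qquad|e^{-y}-1+y|\leq\min\{y,y^{2}\}\leq y^{3/2}.
\end{align}

By conditional independence, $\varphi^{\ast}=\prod_{j}E^{\ast}[e^{i\omega_{j}\xi_{j}}]$. By \eqref{eqn:taylor}, the $j$-th factor differs from $e^{-\xi_{j}^{2}/2}$ by at most $(C_{w}/6+2^{-3/2})|\xi_{j}|^{3}\leq C_{w}|\xi_{j}|^{3}$. Expanding the product and bounding each term, we get $|\varphi^{\ast}-A|\leq B-A$, where
\begin{align*}
A=\prod_{j=1}^{n}e^{-\xi_{j}^{2}/2},\qquad B=\prod_{j=1}^{n}\left(e^{-\xi_{j}^{2}/2}+C_{w}|\xi_{j}|^{3}\right).
\end{align*}
Both $A$ and $B$ have i.i.d.\ factors, however the weights depend on the data.

By \eqref{eqn:taylor} again, each of the three numbers
\begin{align*}
E[e^{i\xi_{1}}],\qquad E[e^{-\xi_{1}^{2}/2}],\qquad E[e^{-\xi_{1}^{2}/2}+C_{w}|\xi_{1}|^{3}]
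\end{align*}
equals $1-v/2+O(b)$. This is $e^{-v/2}(1+O(b))$, because $v^{3/2}\leq b\leq1$. In the same way $E[e^{-\xi_{1}^{2}}]=e^{-v}(1+O(b))$. Now take $n$-th powers. Since $|(1+z)^{n}-1|\leq e^{n|z|}-1$ for complex $z$, and $nb=\Lambda\leq1$,
\begin{align*}
\varphi,\ E[A]\text{ and }E[B]\text{ are all }\psi\,(1+O(\Lambda)),\qquad E[A^{2}]=\psi^{2}(1+O(\Lambda)).
\end{align*}
Hence $|\varphi-\psi|=O(\Lambda)\psi$ and $E[(A-\psi)^{2}]=O(\Lambda)\psi^{2}$, and so
\begin{equation*}
E|\varphi^{\ast}-\psi|\leq E[B-A]+\sqrt{E[(A-\psi)^{2}]}=O(\sqrt{\Lambda})\,\psi.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
For fixed $z$ we have $g^{T}z\sim N(0,\|z\|^{2})$, so the usual bound on Gaussian moments gives $(E_{g}|g^{T}z|^{q})^{1/q}\leq\sqrt{q}\,\|z\|$ for $q\geq2$. Take $q=3\tau_{n}$. Since $\tau_{n}\geq1$, Minkowski's integral inequality gives
\begin{equation*}
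\left(E_{g}[\Lambda(g)^{\tau_{n}}]\right)^{1/\tau_{n}}\leq\frac{E\left[\left(E_{g}|g^{T}Z_{1}|^{3\tau_{n}}\right)^{1/\tau_{n}}\right]}{\sqrt{n}}\leq\frac{(3\tau_{n})^{3/2}E\|Z_{1}\|^{3}}{\sqrt{n}}=3^{3/2}\delta_{n}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Let $\lambda_{1}\geq\lambda_{2}\geq\dots$ be the eigenvalues of $\Sigma_{n}$; they depend on $n$ and satisfy $\sum_{l}\lambda_{l}^{2}=1$. Then $U_{n}$ has the law of $\sum_{l}\lambda_{l}(g_{l}^{2}-1)$.

(i) Since $\log(1+x)\geq x-x^{2}/2$ for $x\geq0$,
\begin{align*}
E[e^{-sU_{n}}]=\prod_{l}e^{s\lambda_{l}}(1+2s\lambda_{l})^{-1/2}\leq\prod_{l}e^{s^{2}\lambda_{l}^{2}}=e^{s^{2}}.
\end{align*}

(ii) Pass to a subsequence along which $\lambda_{1}\to\lambda\in[0,1]$. If $\lambda=0$, then $\sum_{l}\lambda_{l}^{3}\leq\lambda_{1}\to0$, and $U_{n}\Rightarrow N(0,2)$ by Lyapunov's central limit theorem. Suppose $\lambda>0$. The sum over $l\geq2$ is centered with variance at most $2$, so it converges in law along a further subsequence. Then $U_{n}\Rightarrow\lambda(g_{1}^{2}-1)+R$ with $R$ independent of $g_{1}$. This limit has no atoms, because its first summand has none.
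\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
Every integer moment of $Y_{n}=e^{-T_{n}}$ has a finite limit. So $(Y_{n})$ is tight, and by uniform integrability any subsequential limit $Y\geq0$ satisfies $E[Y^{s}]=E[e^{-sU}]$ for all rational $s>0$. The functions
\begin{align*}
z\mapsto E[Y^{z}1\{Y>0\}]\qquad\text{and}\qquad z\mapsto E[e^{-zU}]
\end{align*}
are holomorphic on $\operatorname{Re}z>0$ and continuous on $\operatorname{Re}z\geq0$, by dominated convergence. They agree at the positive rationals, hence on the closed half-plane. Taking $z=0$ shows that $Y>0$ almost surely. Taking $z$ imaginary shows that $-\log Y$ and $U$ have the same characteristic function. Therefore $Y_{n}\Rightarrow e^{-U}$, and so $T_{n}\Rightarrow U$. By P\'olya's theorem, weak convergence to a law without atoms is uniform over half-lines.
\end{proof}

\end{document}
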